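# Multimodal Data, Well-Conditioned Noise: Curvature Bounds for Conjugate Moment Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate moment potential of a distribution $\rho$ is a convex function $w$ such that $\nabla w^*$ pushes the Gibbs measure $e^{-w}$ onto $\rho$ (Vesseron, Béthune and Cuturi, 2025). To generate data, one runs Langevin dynamics on $w$ and then inverts $\nabla w$. Since the data dictate the noise, we ask how ill-conditioned this noise can be. We consider densities $e^{-V}$ where $V$ has Hessian bounded above and is strongly convex at large distances, which includes every Gaussian smoothing of a bounded dataset. We prove that *every* conjugate moment potential has a Hessian bound and a log-Sobolev constant that are dimension-free and polynomial in the parameters, however multimodal $\rho$ is. As a result, polynomially many evaluations of $\nabla w$ suffice to sample from $\rho$. When $V$ is strongly convex, the condition number of $w$ never exceeds that of $V$, and this is sharp. In particular, a Gaussian has exactly one conjugate moment potential.

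## 1 Introduction

Generative models usually start from Gaussian noise, which is trivial to sample. Vesseron et al. (2025), building on the moment measures of Cordero-Erausquin and Klartag (2015), let one convex function $w$ define both the noise $e^{-w}$ and the generator $\nabla w^*$. They prove that $w$ exists for absolutely continuous measures with compact convex support. For $\mathcal N(m,\Sigma)$ they find a quadratic solution with Hessian $\Sigma^{-1/3}$, and leave open whether there are others.

**Convex does not mean well-conditioned.** Both stages of generation are convex problems, but their cost depends on the curvature of $w$, which the user does not choose. Even the Langevin step size presupposes that $\nabla^2w$ is bounded. The Gaussian formula suggests that the factorization takes a cube root of the condition number. On the other hand, data with separated modes are exponentially hard for Langevin dynamics, and the noise might inherit this difficulty. *Can the learned noise be harder to sample than the data?*

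**A circular regularity problem.** Caffarelli's (2000) contraction theorem bounds the Hessian of a transport potential using the curvature of its two marginals. It has been extended to matrix bounds (Valdimarsson, 2007; Chewi and Pooladian, 2023), to general moduli of convexity (Kolesnikov, 2010; Gozlan and Sylvestre, 2025), and to compact targets and Lipschitz perturbations (Gwóźdź, 2026a,b). These results need quantitative information on both marginals, whereas here one marginal is the unknown.

For ordinary moment measures of strongly log-concave distributions, a Hessian bound is due to Klartag (2014); see also Fathi (2019). Machado and Ramos (2025) iterate Caffarelli's theorem on a regularized moment problem and note the relevance of such bounds to sampling. In that setting the potential is unique, so estimates can be proved on approximations. We have no uniqueness theorem to rely on, and must treat an arbitrary solution, about which only convexity is known.

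**Contributions.**

- In §3.2 we bound the Hessian and the log-Sobolev constant of every conjugate moment potential, with no assumption on its growth or smoothness. For data of diameter $R\ge1$ smoothed at scale $\sigma\le1$, the bounds are $O(R/\sigma)$ and $O(R^2)$ in any dimension. For ordinary moment potentials, the Hessian can be exponentially large (§3.1).
- In §3.3 we obtain two-sided Hessian bounds for strongly log-concave data, and settle uniqueness for Gaussians.
- In §4 we prove an end-to-end sampling guarantee in total variation.
- In §5 we show that the Hessian bounds are sharp, and that the cube-root law fails outside the Gaussian family.

## 2 Background

**Notation.** We write $\mathfrak P_F$ for the probability measure with density proportional to $e^{-F}$, and
$$D_F(x,h):=F(x+h)-F(x)-\langle\nabla F(x),h\rangle$$
for the Bregman divergence. If $\varphi$ and its conjugate $\varphi^*$ are convex and differentiable, the Fenchel–Young inequality gives
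$$D_\varphi(x,h)+D_{\varphi^*}(\nabla\varphi(x),k)\ge\langle h,k\rangle. \tag{1}$$

**Optimal Transport.** The Brenier potential from $\mathfrak P_U$ to $\mathfrak P_W$ is the convex function $\varphi$ with $\nabla\varphi\,\sharp\,\mathfrak P_U=\mathfrak P_W$. Its gradient is unique, and $\varphi^*$ is the potential of the reverse transport (Brenier, 1991). We use two further results.

**(F1)** If $U,W\in C^{k,\gamma}_{\rm loc}(\mathbb R^d)$ with $k\ge0$ and $0<\gamma<1$, then $\nabla\varphi$ is a $C^{k+1,\gamma}_{\rm loc}$ diffeomorphism of $\mathbb R^d$ (Cordero-Erausquin and Figalli, 2019). In particular,
$$\ln\det\nabla^2\varphi=W(\nabla\varphi)-U+\text{const}. \tag{2}$$

**(F2)** If $U,W\in C^2$, $\nabla^2U\preceq A$ and $\nabla^2W\succeq B$ for commuting matrices $A,B\succ0$, then $\nabla^2\varphi\preceq A^{1/2}B^{-1/2}$ (Chewi and Pooladian, 2023; Gozlan and Sylvestre, 2025, Theorem 5.5).

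**Langevin Monte Carlo.** A measure $\mu$ has log-Sobolev constant at most $\Lambda^2$ if $\mathrm{KL}(\pi\|\mu)\le\frac{\Lambda^2}2\,\mathbb E_\pi|\nabla\ln(\pi/\mu)|^2$ for all $\pi$. This holds for every $\Lambda$-Lipschitz image of $\mathcal N(0,I)$.

**(F3)** Let $\mathfrak P_w$ have log-Sobolev constant at most $\Lambda^2$, and let $\nabla w$ be $b$-Lipschitz. The laws $\pi_N$ of the Langevin Monte Carlo (LMC) iterates with step $\tau\le1/(4b^2\Lambda^2)$ satisfy
$$\mathrm{KL}(\pi_N\|\mathfrak P_w)\le e^{-N\tau/\Lambda^2}\,\mathrm{KL}(\pi_0\|\mathfrak P_w)+8\tau d\,b^2\Lambda^2$$
(Vempala and Wibisono, 2019, Theorem 1).

**Conjugate Moment Measures.** A *conjugate moment potential* of $\rho$ is a lower semicontinuous convex function $w:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with $0<\int e^{-w}<\infty$ and $\nabla w^*\,\sharp\,\mathfrak P_w=\rho$. Potentials that differ by a constant are identified. An ordinary *moment potential* $u$ satisfies $\nabla u\,\sharp\,\mathfrak P_u=\rho$ instead.

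## 3 From the Curvature of the Data to the Curvature of the Noise

For $0<\alpha\le\beta$ and $R\ge0$, let $\mathcal S(\alpha,\beta,R)$ be the set of measures $\rho=\mathfrak P_V$ with $V\in C^2(\mathbb R^d)$ and
$$\nabla^2V\preceq\beta I,\qquad\langle\nabla V(x+h)-\nabla V(x),h\rangle\ge\alpha|h|(|h|-R)\quad\text{for all }x,h.$$
Integrating along segments gives
$$\tfrac\alpha2|h|^2-\alpha R|h|\le D_V(x,h)\le\tfrac\beta2|h|^2. \tag{3}$$

The main example is the law of $X=Z+\sigma G$, where $G\sim\mathcal N(0,I)$ is independent of $Z$, and $Z$ has an arbitrary law with support of diameter at most $R$. Indeed,
$$\nabla V(x)=\sigma^{-2}\big(x-\mathbb E[Z\mid X=x]\big),\qquad\nabla^2V(x)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(Z\mid X=x),$$
so this law lies in $\mathcal S(\sigma^{-2},\sigma^{-2},R)$. Vesseron et al. (2025) smooth their image datasets in exactly this way.

### 3.1 What Multimodality Costs Elsewhere

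Consider the univariate mixture
$$\rho_{R,\sigma}=\tfrac12\mathcal N(-\tfrac R2,\sigma^2)+\tfrac12\mathcal N(\tfrac R2,\sigma^2).$$
The interval $[-R/4,R/4]$ separates its two halves and has mass at most $e^{-R^2/(32\sigma^2)}$. Langevin dynamics run directly on $\rho_{R,\sigma}$ therefore mix exponentially slowly. The ordinary moment factorization turns this bottleneck into exponential stiffness.

**Proposition 1.** *A moment potential $u$ of $\rho_{R,\sigma}$ satisfies $\sup u''\ge\frac12R\sigma\,e^{R^2/(8\sigma^2)}$.*

*Proof.* Let $p$ be the density of $\mathfrak P_u$, and let $u'(x_0)=0$. Since $p'=-u'p$,
$$p(x_0)\ge\int_{x_0}^\infty u'\,\mathrm d\mathfrak P_u=\int_0^\infty z\,\mathrm d\rho_{R,\sigma}(z)\ge R/4 .$$
The change of variables formula gives $u''(x_0)=p(x_0)/\rho_{R,\sigma}(0)$, and $\rho_{R,\sigma}(0)=e^{-R^2/(8\sigma^2)}/(\sqrt{2\pi}\sigma)$. ∎

### 3.2 Conditioning of Conjugate Moment Potentials

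The conjugate factorization has neither the bottleneck nor the stiffness.

**Theorem 1.** *Let $\rho\in\mathcal S(\alpha,\beta,R)$, and set*
$$b:=\Big((\beta^2/\alpha)^{1/6}+4\beta^{1/4}\sqrt R\Big)^2,\qquad a:=\sqrt{\alpha/b},\qquad\Lambda:=\big(a^{-1/4}+3\sqrt R\big)^2 .$$
*Then $\rho$ has a conjugate moment potential. Every such potential $w$ is in $C^3(\mathbb R^d)$ and satisfies:*

1. *$0\prec\nabla^2w\preceq bI$.*
2. *$D_w(x,h)\ge\frac a2(|h|-2R)_+^2$ for all $x,h$.*
3. *The Brenier map from $\mathcal N(0,I)$ to $\mathfrak P_w$ is $\Lambda$-Lipschitz. Hence $\mathfrak P_w$ has log-Sobolev constant at most $\Lambda^2$.*

For smoothed data with $\sigma\le1\le R$, this gives
$$b\le25R/\sigma,\qquad\Lambda\le21R,$$
whatever the dimension and the number, weights and arrangement of the modes. Appendix A.1 outlines the proof, and A.2–A.4 give the details.

### 3.3 Log-Concave Data and Gaussian Rigidity

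For $R=0$, Theorem 1 says that $aI\preceq\nabla^2w\preceq bI$, with $b/a=\beta/\alpha$. *The noise is never worse conditioned than the data.* Anisotropy that comes from a fixed matrix is in fact reduced by a cube root.

**Corollary 1.** *Let $V\in C^2$ satisfy $\alpha P\preceq\nabla^2V\preceq\beta P$ for a matrix $P\succ0$. Every conjugate moment potential of $\mathfrak P_V$ satisfies*
$$(\alpha^2/\beta)^{1/3}P^{1/3}\preceq\nabla^2w\preceq(\beta^2/\alpha)^{1/3}P^{1/3}.$$
*In particular, the only conjugate moment potential of $\mathcal N(m,\Sigma)$, $\Sigma\succ0$, is*
$$w(x)=\tfrac12(x-r)^T\Sigma^{-1/3}(x-r),\qquad r=(I+\Sigma^{1/3})^{-1}m .$$

*Proof.* By Theorem 1, the best constants in $sP^{1/3}\preceq\nabla^2w\preceq SP^{1/3}$ are positive and finite. Applying (F2) to $w$ and to $w^*$ gives $S^2s\le\beta$ and $s^2S\ge\alpha$. Hence
$$S^3=\frac{(S^2s)^2}{s^2S}\le\frac{\beta^2}\alpha,\qquad s^3=\frac{(s^2S)^2}{S^2s}\ge\frac{\alpha^2}\beta .$$
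For a Gaussian, take $P=\Sigma^{-1}$ and $\alpha=\beta=1$, so that $\nabla^2w\equiv\Sigma^{-1/3}$. Equating the means of $\nabla w\,\sharp\,\rho$ and $\mathfrak P_w$ gives $\Sigma^{-1/3}(m-r)=r$. ∎

Vesseron et al. (2025, Proposition 2) proved uniqueness among quadratic functions. Corollary 1 gives it among all convex functions.

## 4 Sampling with a Conjugate Moment Potential in Practice

Theorem 1 controls the Langevin stage. It does not make $\nabla w^*$ well-conditioned, because $w$ can be exponentially flat between modes (§5.2). A small ridge term repairs this at little cost in distribution. Throughout, $M_2:=\mathbb E_\rho|X|^2$.

### 4.1 Regularizing the Conjugate Solver

For $\zeta>0$, define
$$S_\zeta(y):=\arg\max_x\ \langle x,y\rangle-w(x)-\tfrac\zeta2|x|^2 .$$
This problem has condition number at most $1+b/\zeta$.

**Proposition 2.** *In the setting of Theorem 1,*
$$\mathrm{KL}(\rho\,\|\,S_\zeta\,\sharp\,\mathfrak P_w)\le\zeta\sqrt{bdM_2}+\tfrac12b\zeta^2M_2 .$$

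*Proof.* The density of $S_\zeta\,\sharp\,\mathfrak P_w$ is $\mathfrak P_w(\nabla w(x)+\zeta x)\det(\nabla^2w(x)+\zeta I)$. The same expression with $\zeta=0$ is the density of $\rho$, and the determinant increases with $\zeta$. With $X\sim\rho$ and $Y=\nabla w(X)\sim\mathfrak P_w$, the divergence is therefore at most
$$\mathbb E[w(Y+\zeta X)-w(Y)]\le\zeta\,\mathbb E\langle\nabla w(Y),X\rangle+\tfrac12b\zeta^2M_2 .$$
Integration by parts gives $\mathbb E|\nabla w(Y)|^2=\mathbb E\Delta w(Y)\le bd$, and Cauchy–Schwarz concludes. ∎

### 4.2 An End-to-End Guarantee

**Algorithm 1** (accuracy $\varepsilon\in(0,1)$; all $G$'s are independent standard Gaussians).

1. Set $\tau=\varepsilon^2/(16db^2\Lambda^2)$, $\zeta=\varepsilon^2/\sqrt{bdM_2}$ and $s=\varepsilon/\sqrt{\beta d}$.
2. Draw $y\sim\mathcal N(0,I/b)$, and repeat $N$ times: $y\leftarrow y-\tau\nabla w(y)+\sqrt{2\tau}\,G$.
3. Set $x=0$, and repeat $n$ times: $x\leftarrow x-(b+\zeta)^{-1}(\nabla w(x)+\zeta x-y)$.
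4. Return $x+sG$.

**Theorem 2.** *Let $w$ be any conjugate moment potential of $\rho\in\mathcal S(\alpha,\beta,R)$. The output of Algorithm 1 is within $3\varepsilon$ of $\rho$ in total variation, with*
$$N+n=\tilde O\Big(\frac{d\,b^2\Lambda^4+b^{3/2}\sqrt{dM_2}}{\varepsilon^2}\Big)$$
*evaluations of $\nabla w$. Here $\tilde O$ hides absolute constants and logarithms of the parameters.*

The proof, with explicit $N$ and $n$, is in Appendix A.5. For any dataset in the centered ball of diameter $R\ge1$, smoothed at scale $\sigma\le1$, the cost is $\tilde O(dR^6\sigma^{-2}\varepsilon^{-2})$.

## 5 Examples

Two univariate families show that Theorem 1 is sharp. The proofs are in Appendix A.6.

### 5.1 Failure of the Cube-Root Law

**Proposition 3.** *For every $\kappa>1$, there are $\rho_n\in\mathcal S(\alpha_n,\beta_n,0)$ with $\beta_n/\alpha_n\to\kappa$, and conjugate moment potentials $w_n$ of $\rho_n$, such that*
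$$\frac{\sup w_n''}{(\beta_n^2/\alpha_n)^{1/3}}\to1,\qquad\frac{\inf w_n''}{(\alpha_n^2/\beta_n)^{1/3}}\to1 .$$

Both bounds for $R=0$ are thus approached simultaneously. The condition number of $w_n$ tends to $\kappa$, and not to $\kappa^{1/3}$.

### 5.2 Two Separated Modes

**Proposition 4.** *Fix $R>0$. For small $\sigma$, the mixture $\rho_{R,\sigma}$ has a conjugate moment potential with*
$$\sup w''\ge\frac R{11\sigma},\qquad w''(0)\le\frac{15R}\sigma\,e^{-R^2/(8\sigma^2)},$$
*and the Brenier map from $\mathcal N(0,1)$ to $\mathfrak P_w$ has Lipschitz constant at least $R/6$.*

The orders $R/\sigma$ for $b$ and $R$ for $\Lambda$ are therefore optimal as $\sigma\to0$. Moreover, part 2 of Theorem 1 cannot be upgraded to strong convexity with a polynomial constant.

## 6 Conclusion

For the class $\mathcal S(\alpha,\beta,R)$, tying the noise to the generator has only a polynomial cost at sampling time. Separated modes make an ordinary moment potential stiff, but they make a conjugate moment potential flat over a bounded range. This flatness does not slow Langevin dynamics, and a ridge term removes it from the conjugate solver. Our guarantees concern exact potentials. They do not address the cost or the error of learning $w$, and we claim uniqueness only for Gaussians.

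## A Appendix

### A.1 Sketch of Proof for Theorem 1

Take $R=0$, and let $a_*$ and $b_*$ be the best bounds in $a_*I\preceq\nabla^2w\preceq b_*I$. Caffarelli's theorem, used in both directions, gives $b_*\le\sqrt{\beta/a_*}$ and $a_*\ge\sqrt{\alpha/b_*}$. These inequalities imply the theorem unless $(a_*,b_*)=(0,\infty)$. The main task is to exclude that case, and we do so in two stages.

First, a comparison of tails shows that $w$ grows quadratically. It follows that $w$ is smooth up to a *defect* $\delta(1+|x|^2)$, with a constant $B(\delta)=O(1/\delta)$.

Second, we prove a contraction estimate that tolerates such defects. Applied to $w^*$ and then to $w$, it gives $B(C\delta)\le C\sqrt{B(\delta)}$. Each round trip multiplies the defect by a fixed factor but takes a square root of the constant. This forces $B$ to stay bounded as $\delta\to0$.

Below, $q(x):=1+|x|^2$. The constants $c,C,C_i>0$ may depend on the dimension, on the potentials and on their fixed parameters. They never depend on the variables $x,h,r,t,\eta,\delta$, and they disappear from the final estimates.

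### A.2 Growth at Infinity

Call $F\in C^{1,1}_{\rm loc}(\mathbb R^d)$ *tame* if
$$|\nabla F(x)|\le C(1+|x|),\qquad\langle\nabla F(x),x\rangle\ge c|x|^2-C .$$
A tame function satisfies $c|x|^2-C\le F\le Cq$. For convex $F\in C^{1,1}_{\rm loc}$, these quadratic bounds conversely imply tameness. The potential $V$ of a measure in $\mathcal S(\alpha,\beta,R)$ is tame: its gradient grows at most linearly because $\frac\beta2|x|^2-V$ is convex and, by (3), is $O(q)$.

The first lemma is a standard monotonicity argument; compare Colombo and Fathi (2021).

**Lemma 1.** *Let $U,W$ be continuous, and let $\varphi\in C^1$ be the Brenier potential from $\mathfrak P_U$ to $\mathfrak P_W$. For every $x$,*
$$\mathfrak P_W\big(\{y:|y|\ge|\nabla\varphi(x)|/3\}\big)\ge c\exp\Big(-\max_{|x'-x|\le3}U(x')\Big). \tag{4}$$
*If $U$ and $W$ are tame, then $\varphi$ and $\varphi^*$ are tame and $C^3$, and $cq(x)\le q(\nabla\varphi(x))\le Cq(x)$.*

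*Proof.* Write $\nabla\varphi(x)=|\nabla\varphi(x)|\,\theta$ with $|\theta|=1$. For $x'$ in the unit ball centered at $x+2\theta$, monotonicity gives
$$3|\nabla\varphi(x')|\ge\langle\nabla\varphi(x'),x'-x\rangle\ge\langle\nabla\varphi(x),x'-x\rangle\ge|\nabla\varphi(x)| .$$
Bounding the $\mathfrak P_U$-mass of this ball from below proves (4).

If $U,W$ are tame, then (F1) gives the regularity. Since $\mathfrak P_W$ has Gaussian tails, (4) gives $|\nabla\varphi|^2\le Cq$, and by symmetry $|\nabla\varphi^*|^2\le Cq$. This is the comparison of $q(\nabla\varphi)$ with $q$. It also gives $\varphi,\varphi^*\le Cq$, and conjugation gives the quadratic lower bounds. ∎

**Lemma 2.** *If $V$ is tame, every conjugate moment potential $w$ of $\mathfrak P_V$ is tame and $C^3$, with $\nabla^2w\succ0$.*

*Proof.* The map $\nabla w^*$ takes its values in $\operatorname{dom}w$. This convex set thus has full $\mathfrak P_V$-measure, so it is all of $\mathbb R^d$, and $w$ is locally Lipschitz. By (F1) with $k=0$, the map $\nabla w^*$ is a $C^1$ diffeomorphism. Hence $w\in C^2$ and $\nabla^2w\succ0$. Then (F1) with $k=1$ gives $w\in C^3$.

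For $r\ge3$, let $A(r)$ and $A_*(r)$ be the maxima of $|\nabla w|$ and $|\nabla w^*|$ on the centered ball of radius $r$. We use (4) three times.

First, the log-concave measure $\mathfrak P_w$ has exponential tails, so (4) for $\varphi=w$ gives $A(r)\le Cr^2$.

Second, $w\le w(0)+2rA(2r)$ on the ball of radius $2r$, and $\mathfrak P_V$ has Gaussian tails. So (4) for $\varphi=w^*$ gives
$$A_*(r)^2\le C\big(1+rA(2r)\big).$$

Third, $w(y)\ge r|y|-w^*(ry/|y|)\ge r|y|-rA_*(r)-C$. This gives the improved tail bound $\mathfrak P_w(|y|\ge s)\le Ce^{rA_*(r)-rs/2}$. With $s=A(r)/3$, inequality (4) for $\varphi=w$ yields
$$A(r)\le6A_*(r)+Cr .$$

Thus $g(r):=1+A(r)/r$ satisfies $g(r)\le C_1\sqrt{g(2r)}$ with $C_1\ge1$, and also $g(r)\le Cr$. Iterating,
$$g(r)\le C_1^2\,(C2^nr)^{2^{-n}}\longrightarrow C_1^2\qquad(n\to\infty).$$
Hence $A(r),A_*(r)\le Cr$, so $w,w^*\le Cq$, and $w$ is tame. ∎

### A.3 A Contraction Estimate with a Defect

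In this subsection $U$ and $W$ are tame, and $\varphi$ is the Brenier potential from $\mathfrak P_U$ to $\mathfrak P_W$, normalized by $\min\varphi=0$.

The maximum principle for $D_\varphi$, and the identity behind (7) below, are due to Gwóźdź (2026a, §2.2). Lemma 5(ii) adapts the support–curvature estimate of that paper to unbounded targets. Lemma 5(i) is an estimate of the type proved by Gozlan and Sylvestre (2025). What we add is the version with a defect, Lemma 4. We prove all the statements in full.

For $\eta>0$, define
$$m(t):=\max_{x\in\mathbb R^d,\ |e|=1}\big\{D_\varphi(x,te)-\eta\varphi(x)\big\}.$$
The maximum is attained, because $D_\varphi(x,te)$ grows at most linearly in $x$ while $\varphi$ grows quadratically. The function $m$ is even and convex, with $m(0)=0$. Its right derivative $v$ is therefore nonnegative and nondecreasing on $[0,\infty)$, and
$$D_\varphi(x,h)\le\int_0^{|h|}v(t)\,\mathrm dt+\eta\varphi(x). \tag{5}$$

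**Lemma 3.** *Let $t>0$ be a point where $v$ is differentiable, and let $(x,e)$ attain $m(t)$. Put $y=\nabla\varphi(x)$, $H=\nabla^2\varphi(x)$ and $H'=\nabla^2\varphi(x+te)$. Let $\lambda_i>0$ be the eigenvalues of $H^{-1}H'$. Then*
$$v(t)=t\langle He,e\rangle+\eta\langle y,e\rangle,\qquad v'(t)\ge\langle H'e,e\rangle, \tag{6}$$
$$\sum_i(\lambda_i-1-\ln\lambda_i)+D_W\big(y,v(t)e\big)+\eta\langle\nabla W(y),y\rangle\le D_U(x,te)+\eta d. \tag{7}$$

*Proof.* Put $h=te$ and $y'=\nabla\varphi(x+h)$. The function $s\mapsto D_\varphi(x,se)-\eta\varphi(x)$ touches $m$ from below at $t$. Hence $v(t)=\langle y'-y,e\rangle$ and $v'(t)\ge\langle H'e,e\rangle$. Stationarity in $e$ makes $y'-y$ parallel to $e$, so $y'-y=v(t)e$.

Maximality in $x$ gives
$$y'-y=Hh+\eta y,\qquad H'-H-\partial_hH\preceq\eta H,$$
where $\partial_hH$ is the derivative of $\nabla^2\varphi$ at $x$ along $h$. The first relation completes (6). Taking the trace of the second against $H^{-1}$ gives
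$$\sum_i(\lambda_i-1)-\operatorname{tr}(H^{-1}\partial_hH)\le\eta d .$$
By (2) and its derivative along $h$,
$$\begin{aligned}\sum_i\ln\lambda_i-\operatorname{tr}(H^{-1}\partial_hH)&=W(y')-W(y)-\langle\nabla W(y),Hh\rangle-D_U(x,h)\\&=D_W(y,y'-y)+\eta\langle\nabla W(y),y\rangle-D_U(x,h).\end{aligned}$$
Eliminating the trace gives (7). ∎

**Lemma 4.** *Let $\delta>0$ and $f,g:[0,\infty)\to\mathbb R$. Suppose that, for all $x,h,y,k$,*
$$D_U(x,h)\le f(|h|)+\delta q(x),\qquad D_W(y,k)\ge g(|k|)-\delta q(y).$$
*Then there is a nondecreasing function $v\ge0$ with*
$$g(v(t))\le f(t)+C\delta\ \text{ for a.e. }t,\qquad D_\varphi(x,h)\le\int_0^{|h|}v(t)\,\mathrm dt+C\delta q(x).$$
*The constant $C$ depends only on $U$ and $W$.*

*Proof.* By Lemma 1 and the tameness of $W$, we have $q(x)+q(y)\le C_0\langle\nabla W(y),y\rangle+C$ whenever $y=\nabla\varphi(x)$. Take $\eta=C_0\delta$. In (7), the term $\eta\langle\nabla W(y),y\rangle$ then absorbs both defects up to $C\delta$, and the sum is nonnegative. This gives the first inequality. The second follows from (5) and $\varphi\le Cq$. ∎

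**Lemma 5.** *Suppose that $D_U(x,h)\le\frac L2|h|^2$ for all $x,h$.*

*(i) If $D_W(y,k)\ge\frac\alpha2|k|^2-\alpha R|k|$ for all $y,k$, then $D_{\varphi^*}(y,k)\ge\frac12\sqrt{\alpha/L}\,(|k|-2R)_+^2$.*

*(ii) If $D_W(y,k)\ge\frac\omega2(|k|-\ell)_+^2$ for all $y,k$, where $\omega>0$ and $\ell\ge0$, then $\nabla^2\varphi\preceq\sqrt L\,\big(\omega^{-1/4}+2\sqrt\ell\big)^2I$.*

*Proof.* (i) Lemma 4 applies for every $\delta>0$ and gives $v(t)\le2R+t\sqrt{L/\alpha}+C\sqrt\delta$. Letting $\delta\to0$,
$$D_\varphi(x,h)\le2R|h|+\tfrac12\sqrt{L/\alpha}\,|h|^2 .$$
Now use (1) and optimize over $h$.

(ii) Let $\eta\le1$ and $0<t<L^{-1/2}$. By (7) and tameness, for almost every such $t$,
$$\sum_i(\lambda_i-1-\ln\lambda_i)+\tfrac\omega2(v(t)-\ell)_+^2+c\eta|y|^2\le\tfrac L2t^2+C\eta .$$
All terms on the left are nonnegative, and $\lambda-1-\ln\lambda\ge\frac12(1-\lambda)^2$ for $\lambda\le1$. Therefore
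$$\min_i\lambda_i\ge1-\sqrt L\,t-C\sqrt\eta,\qquad v(t)\le\ell+t\sqrt{L/\omega}+C\sqrt\eta,\qquad\eta|y|\le C\sqrt\eta. \tag{8}$$
The bound on $v(t)$ extends to every $t<L^{-1/2}$ by right-continuity.

Since $H'\succeq(\min_i\lambda_i)H$, relations (6) and (8) give
$$tv'(t)\ge(1-\sqrt L\,t)\,v(t)-C\sqrt\eta\quad\text{a.e.}$$
As $v$ is nondecreasing, this also holds in the sense of distributions. Hence $\big(e^{\sqrt Lt}v(t)/t\big)'\ge-C\sqrt\eta/t^2$, and for $0<s<t$,
$$v(s)\le s\,e^{\sqrt Lt}\,\frac{v(t)}t+C\sqrt\eta .$$

Insert this and the bound on $v(t)$ into (5), and let $\eta\to0$. For $|h|\le t$ we obtain
$$D_\varphi(x,h)\le\tfrac12|h|^2\,e^{\sqrt Lt}\big(\sqrt{L/\omega}+\ell/t\big).$$
Put $\theta=\sqrt L\,t\in(0,1)$ and use $e^\theta\le1/(1-\theta)$. Letting $h\to0$,
$$\nabla^2\varphi\preceq\sqrt L\,\Big(\frac{\omega^{-1/2}+\ell}{1-\theta}+\frac\ell\theta\Big)I .$$
The infimum of the bracket over $\theta$ is $\big(\sqrt{\omega^{-1/2}+\ell}+\sqrt\ell\big)^2$, which is at most $(\omega^{-1/4}+2\sqrt\ell)^2$. ∎

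### A.4 Proof of Theorem 1

Let $w$ be any conjugate moment potential of $\rho$. It is tame by Lemma 2. The results of §A.3 therefore apply to both triples
$$(U,W,\varphi)=(w,V,w^*)\qquad\text{and}\qquad(U,W,\varphi)=(V,w,w),$$
additive constants being irrelevant.

**Step 1: the Hessian is bounded.** For $\delta>0$, let $B(\delta)$ be the least $B\ge1$ such that
$$D_w(x,h)\le B(1+|h|)^2+\delta q(x)\quad\text{for all }x,h .$$
Tameness gives $D_w(x,h)\le C|h|(1+|x|+|h|)$. Hence $B(\delta)\le C/\delta$ for $\delta\le1$.

Fix $\delta\le1$. Apply Lemma 4 to $(w,V,w^*)$, with $f(t)=B(\delta)(1+t)^2$ and $g(r)=\frac\alpha2r^2-\alpha Rr$. It gives $v(t)\le M(1+t)$, where $M=C\sqrt{B(\delta)}\ge1$. Thus
$$D_{w^*}(y,k)\le M\big(|k|+\tfrac12|k|^2\big)+C\delta q(y).$$
By (1) and $q(\nabla w(x))\le Cq(x)$,
$$D_w(x,h)\ge\frac{(|h|-M)_+^2}{2M}-C\delta q(x). \tag{9}$$

Next apply Lemma 4 to $(V,w,w)$, with $f(t)=\frac\beta2t^2$ and the lower bound (9). It gives
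$$v(t)\le M+\sqrt{M(\beta t^2+C)}\le CM(1+t),$$
and so $D_w(x,h)\le CM(1+|h|)^2+C\delta q(x)$. Consequently there are $C_1,C_2\ge2$ with
$$B(C_1\delta)\le C_2\sqrt{B(\delta)}\qquad\text{for all }\delta\le1 .$$

Iterating this inequality, for every $\delta\le1$,
$$B(\delta)\le C_2^2\,B(C_1^{-n}\delta)^{2^{-n}}\le C_2^2\,(CC_1^n/\delta)^{2^{-n}}\longrightarrow C_2^2\qquad(n\to\infty).$$
So $M$ is at most some $M_0$ independent of $\delta$. Letting $\delta\to0$ in (9) gives $D_w(x,h)\ge(|h|-M_0)_+^2/(2M_0)$. Lemma 5(ii), applied to $(V,w,w)$, now shows that
$$b_*:=\sup_x\|\nabla^2w(x)\|<\infty .$$

**Step 2: the constants.** For every $L>0$, the weighted AM–GM inequality gives
$$\beta^{1/4}\big((L/\alpha)^{1/8}+3\sqrt R\big)\le\tfrac14\sqrt L+\tfrac34(\beta^2/\alpha)^{1/6}+3\beta^{1/4}\sqrt R=\tfrac14\sqrt L+\tfrac34\sqrt b. \tag{10}$$
Lemma 5(i), applied to $(w,V,w^*)$ with $L=b_*$, yields
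$$D_w(x,h)\ge\tfrac12\sqrt{\alpha/b_*}\,(|h|-2R)_+^2 .$$
Use this in Lemma 5(ii) for $(V,w,w)$, with $\ell=2R$. Since $2\sqrt2\le3$, inequality (10) gives $\sqrt{b_*}\le\frac14\sqrt{b_*}+\frac34\sqrt b$. As $b_*$ is finite, $b_*\le b$. This proves parts 1 and 2. Part 3 is Lemma 5(ii) with $U=\frac12|\cdot|^2$ and $W=w$.

**Step 3: existence.** Like Vesseron et al. (2025), we use a fixed-point argument, but we recenter the iterates. Let $\mathcal K$ be the set of $F\in C^1(\mathbb R^d)$ with $F(0)=0$, $\nabla F(0)=0$ and
$$\tfrac a2(|h|-2R)_+^2\le D_F(x,h)\le\tfrac b2|h|^2\quad\text{for all }x,h. \tag{11}$$
Such functions are convex and tame, with $b$-Lipschitz gradients. The set $\mathcal K$ is convex, and it is compact in $C^1_{\rm loc}$ by Arzelà–Ascoli. It contains $\frac b2|\cdot|^2$, because $b^3\ge\alpha$ gives $a\le b$.

For $F\in\mathcal K$, let $\varphi$ be the Brenier potential from $\rho$ to $\mathfrak P_F$. Then $\varphi$ satisfies (11). Indeed, the lower bound is Lemma 5(i) for $(F,V,\varphi^*)$. The upper bound is Lemma 5(ii) for $(V,F,\varphi)$, combined with (10) for $L=b$. Let $z$ minimize $\varphi+\frac12|\cdot|^2$, so that $\nabla\varphi(z)=-z$, and set
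$$\Gamma F:=D_\varphi(z,\cdot)\in\mathcal K .$$

The map $\Gamma$ is continuous. If $F_n\to F$ in $\mathcal K$, the densities $\mathfrak P_{F_n}$ converge under a common Gaussian bound. The maps $\nabla\varphi_n$ are then $b$-Lipschitz with bounded $\rho$-means, so they are precompact for locally uniform convergence. Any limit is the gradient of a convex function and pushes $\rho$ to $\mathfrak P_F$, so it equals $\nabla\varphi$. Strong convexity gives $z_n\to z$, and hence $\Gamma F_n\to\Gamma F$.

By the Schauder–Tychonoff theorem, $\Gamma$ has a fixed point $F$. Put $w=F(\cdot-z)$. Then $\nabla w=\nabla\varphi+z$ pushes $\rho$ to the translate of $\mathfrak P_F$ by $z$, which is $\mathfrak P_w$. Thus $\nabla w^*\,\sharp\,\mathfrak P_w=\rho$. ∎

### A.5 Proof of Theorem 2

**Location of the noise.** Let $X\sim\rho$ and $Y=\nabla w(X)$, and let $y_0$ minimize $w$. Convexity gives
$$\langle Y,Y-X\rangle\le w(Y)-w(X)\le w(Y)-w(y_0)\le\langle\nabla w(Y),Y-y_0\rangle .$$
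The last term has mean $d$, by integration by parts. Hence $\mathbb E|Y|^2\le M':=2d+M_2$. Since $\mathbb E\nabla w(Y)=0$, we also have $|\nabla w(0)|\le b\sqrt{M'}$.

**Langevin stage.** Let $Z\sim\pi_0=\mathcal N(0,I/b)$. The map $x\mapsto\nabla w(x)-bx$ is $b$-Lipschitz, so the log-Sobolev inequality gives
$$\mathrm{KL}(\pi_0\|\mathfrak P_w)\le\tfrac{\Lambda^2}2\,\mathbb E|\nabla w(Z)-bZ|^2\le K_0:=\Lambda^2(b^2M'+bd).$$
Take $N=\lceil\Lambda^2\tau^{-1}\ln(2K_0/\varepsilon^2)\rceil$. By (F3), $\mathrm{KL}(\pi_N\|\mathfrak P_w)\le\varepsilon^2$. By Pinsker's inequality, we may therefore replace the result of step 2 by $Y\sim\mathfrak P_w$, at a cost of at most $\varepsilon$ in total variation.

**Conjugate stage.** The update in step 3 is a contraction of ratio $b/(b+\zeta)$, with fixed point $S_\zeta(Y)$. Strong convexity gives $|S_\zeta(Y)|\le|Y-\nabla w(0)|/\zeta$. With
$$n=\Big\lceil\Big(1+\frac b\zeta\Big)\ln\Big(1+\frac{(1+b)\sqrt{M'}}{\zeta\varepsilon s}\Big)\Big\rceil,$$
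we therefore have $\mathbb E|x-S_\zeta(Y)|\le\varepsilon s$. The total variation distance between $\mathcal N(x,s^2I)$ and $\mathcal N(x',s^2I)$ is at most $|x-x'|/(2s)$. So replacing $x$ by $S_\zeta(Y)$ in step 4 costs at most $\varepsilon/2$.

**Bias.** Proposition 2 gives $\mathrm{KL}(\rho\,\|\,S_\zeta\,\sharp\,\mathfrak P_w)\le2\varepsilon^2$, so replacing $S_\zeta(Y)$ by $X$ costs at most $\varepsilon$.

Finally, $\mathbb E\nabla V(X)=0$. For fixed $z$, the law of $X+z$ thus has divergence $\mathbb E D_V(X,z)\le\frac\beta2|z|^2$ from $\rho$. By convexity, the law of $X+sG$ has divergence at most $\beta ds^2/2=\varepsilon^2/2$, which costs $\varepsilon/2$. The four errors sum to $3\varepsilon$. ∎

### A.6 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** The idea is to make $w'$ send regions of high curvature to regions of low curvature, and conversely.

Put $\gamma=\frac12\ln\kappa$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $g(s)=\gamma\chi(s)\cos\pi s$. Then $\max g=\gamma$ and $\min g=-\gamma$. Since $0\le\chi(s)\le\chi(s+1)\le1$,
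$$|2g(s)+g(s+1)|\le\gamma\,|2\chi(s)-\chi(s+1)|\le\gamma. \tag{12}$$

Write $s=n^{-1}\ln|x|$, and define a smooth function $w=w_n$ by $w'(x)=x\,e^{n+g(s)}$. Then
$$w''(x)=e^{n+g(s)}\big(1+g'(s)/n\big),$$
so $w$ is strongly convex for large $n$. By change of variables, it is a conjugate moment potential of $\mathfrak P_V$, where $V=w\circ w'-\ln w''$.

We have $(w\circ w')'(x)=x\,e^{3n+G(s)}$, with
$$G(s)=2g(s)+g\big(s+1+g(s)/n\big)+\ln\big(1+g'(s)/n\big).$$
The derivative $G'$ is bounded uniformly in $n$. Also $(\ln w'')''$ vanishes on $[-1,1]$ and is $O(1/n)$ elsewhere. Hence, uniformly in $x$,
$$V''(x)=e^{3n+2g(s)+g(s+1)}\big(1+O(1/n)\big).$$
By (12), we may take $\alpha_n\sim e^{3n-\gamma}$ and $\beta_n\sim e^{3n+\gamma}$. Then $\beta_n/\alpha_n\to\kappa$, and
$$(\beta_n^2/\alpha_n)^{1/3}\sim e^{n+\gamma}\sim\sup w_n'',\qquad(\alpha_n^2/\beta_n)^{1/3}\sim e^{n-\gamma}\sim\inf w_n''.\qquad∎$$

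**Proof of Proposition 4.** Write $\rho=\rho_{R,\sigma}$. Restricting $\mathcal K$ to even functions in Step 3 of §A.4 produces an even potential $w$. Let $p$ be the density of $\mathfrak P_w$, which is maximal at $0$. Let $T$ be the increasing map from $\mathcal N(0,1)$ to $\mathfrak P_w$. Theorem 1 gives $T'\le\Lambda$, and $\Lambda\to9R$ as $\sigma\to0$.

The standard Gaussian density exceeds $1/4$ between its quartiles. Hence $p\ge1/(4\Lambda)$ between the quartiles of $\mathfrak P_w$. The interval $J=[-R/4,R/4]$ lies between the quartiles of $\rho$, so
$$w''=\rho/p(w')\le4\Lambda\rho\quad\text{on }J .$$
Evaluating at $0$ gives the stated bound on $w''(0)$.

As $\sigma\to0$, the density $\rho$ tends to $0$ uniformly on $J$. Since $w'(0)=0$, so does $w-w(0)$. Therefore $p(0)\le(2+o(1))/R$, and
$$w''(R/2)\ge\frac{\rho(R/2)}{p(0)}\ge\frac{(1-o(1))R}{4\sqrt{2\pi}\,\sigma},\qquad T'(0)=\frac1{\sqrt{2\pi}\,p(0)}\ge\frac{(1-o(1))R}{2\sqrt{2\pi}} .$$
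For small $\sigma$, these exceed $R/(11\sigma)$ and $R/6$ respectively. ∎
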